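\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bc}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Price of Tolerating Scaled and Rotated Controls in Distributed Planar Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barycentric-coordinate-based formation control with symmetric gains stays stable when each agent slows down, pauses, or turns its control vector by less than $90^\circ$. We study the worst-case cost of this freedom for $n$ single-integrator agents whose controls undergo time-varying scalings in $[0,1]$ and rotations of at most $\alpha<90^\circ$. Two costs are considered: distance traveled per unit of initial error, and formation error per unit of sensor error. For a formation of length $D$ whose width and sensing range are at most $R$, we show that both costs are at least $2^{D/(4R)}/(6n)$ for every symmetric gain, even without rotations. For equally spaced agents on a line and fixed $\alpha$, we construct gains that match the exponent up to a constant factor and an $O(\log n)$ term. Polynomial cost is then attainable exactly when the sensing range is $\Omega(n/\log n)$ spacings. For any formation, sensing graph and symmetric gain, both costs are $\Omega(n^{\sec\alpha-1})$ for fixed $\alpha$. For the rate-optimal gain on the complete graph they are $n^{\Theta(\sec^2\alpha)}$, provided that $\sec\alpha\ge8$, $n$ is large, and the formation is centrally symmetric with aspect ratio at most $n$. All the upper bounds follow from one estimate in terms of principal minors of the gain matrix.
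\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, formation control, complex Laplacian, fundamental limitations, noise amplification.
\end{IEEEkeywords}

\section{Introduction}

A robot in a team seldom executes exactly the velocity that its formation controller requests. Its motors saturate, it steers around other robots, and at times it has to wait. A formation controller is much easier to deploy if such deviations are harmless.

Fathian, Safaoui, Summers and Gans \cite{Fathian} established a guarantee of this kind for barycentric-coordinate-based (BCB) control, which needs neither communication nor a compass. They compute symmetric gains from a semidefinite program (SDP), and prove that single-integrator agents still reach the desired shape when each control vector is multiplied by a positive number and rotated by an angle bounded away from $\pm90^\circ$ \cite[Thm.~2]{Fathian}. Their treatments of saturation and collision avoidance use the same Lyapunov function with scalings and rotations that change over time, and the latter also lets agents stop.

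In this work, we ask how far this guarantee can be made quantitative. How far can an agent be made to travel while the team corrects a small error? How much can a small sensor error distort the shape? One might hope that a better objective in the SDP would keep both quantities polynomial in the size of the team. We prove that for elongated formations with short-range sensing no symmetric gain does so. We also find, for a line formation, the sensing range at which this changes, and we quantify the cost of letting the rotations approach $90^\circ$.

\subsection{Related Work and Contributions}

BCB control originates in the complex Laplacian method of Lin et al. \cite{Lin}. Limits on disturbance attenuation in large formations with local feedback were derived by Bamieh et al. \cite{Bamieh}. They concern time-invariant closed loops and grow polynomially with the network size.

The mathematically closest results concern projections applied in an arbitrary order, since moving one agent to its equilibrium position is an orthogonal projection in the energy norm. Orbits of projections onto finitely many affine subspaces are bounded, as shown by Aharoni, Duchet and Wajnryb \cite{ADW} and Meshulam \cite{Meshulam}; see \cite{AH,BT1,RC} for related bounds and recent extensions. G\"unt\"urk and Thao \cite{GT} proved that, under a regularity condition, orbits of relaxed projections onto linear subspaces have finite length; see also \cite{BT2}. The finiteness of our two costs is a continuous-time counterpart of these theorems, and we do not regard it as a new phenomenon. The constants in that literature typically come from an induction on the dimension or on the number of subspaces. We need an estimate that can be polynomial in $n$, and we obtain one from a different Lyapunov function.

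Our lower bounds use a recursive schedule, in which part of the team settles before the next agent moves. This idea is familiar from Chazelle's exponential bounds on the total $s$-energy of agreement systems \cite{Chazelle}, where the adversary chooses the graphs and the weights. Here the designer chooses them, and the bounds hold for every choice. Absolute values of weights enter our recursion much as they enter the theory of chaotic relaxation \cite{CM}, although our model has no delays.

For symmetric gains and single-integrator agents, we contribute
\begin{itemize}
\item An upper bound on both costs in terms of the \textit{Hadamard ratio} of the gain matrix (Theorem~\ref{thm:upper}).
\item Lower bounds valid for \textit{every} gain: of order $n^{\sec\alpha-1}$ for all formations (Theorem~\ref{thm:all}), and exponential for elongated formations with local sensing (Theorem~\ref{thm:convoy}).
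\item A design for line formations that attains the \textit{optimal tradeoff} between cost and sensing range, up to the constant in the exponent and polynomial factors (Theorem~\ref{thm:range}).
\item The order $\sec^2\alpha$ of the \textit{growth exponent} for the SDP gain on the complete graph, for large, well-spaced, centrally symmetric formations and $\sec\alpha\ge8$ (Theorem~\ref{thm:complete}).
\end{itemize}
We are not aware of earlier versions of these results.

\subsection{Paper Organization}

Section~\ref{sec:not} defines the model and the two costs. The general upper and lower bounds are proved in Sections~\ref{sec:upper} and \ref{sec:lower}. Section~\ref{sec:range} treats limited sensing range, and Section~\ref{sec:complete} treats the complete graph.

\section{Notation and Assumptions}\label{sec:not}

We identify the plane with $\bc$. There are $n\ge3$ agents with positions $q\in\bc^n$, and the desired formation $z\in\bc^n$ has distinct entries. We write $e_k$ for the standard basis vectors, $\one$ for the all-ones vector, and $\one_S$ for the indicator vector of a set $S$.

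A \textit{gain} is a Hermitian positive semidefinite matrix $L\in\bc^{n\times n}$ with $\ker L=\mathrm{span}\{\one,z\}$. Agents $i\ne k$ are \textit{neighbors} if $L_{ik}\neq0$. In complex notation, the matrices $-L$ are exactly the symmetric stabilizing gain matrices of \cite{Fathian}. The largest and smallest nonzero eigenvalues of $L$ are $\lambda_{\max}$ and $\lambda_{\min}$.

Fix $\alpha\in[0,\pi/2)$ and put $s:=\sec\alpha$. The perturbed closed loop is
\begin{equation}\label{eq:model}
\dot q_i=-c_i(t)\,\ee^{\ii\theta_i(t)}\sum_{k\ne i}L_{ik}\big(q_k-q_i+\nu_{ik}(t)\big),
\end{equation}
where $c_i(t)\in[0,1]$, $|\theta_i(t)|\le\alpha$, and the $\nu_{ik}(t)\in\bc$ are bounded sensor errors. All these functions are measurable. In vector form,
\begin{equation}\label{eq:vec}
\dot q=-P(t)\,(Lq+\eta),\qquad \eta_i=\sum_{k\neq i}L_{ik}\nu_{ik},
\end{equation}
and we call $P=\mathrm{diag}(c_i\ee^{\ii\theta_i})$ a \textit{schedule}. The formation error is
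\[
\rho(q):=\min_{a,b\in\bc}\ \max_i|q_i-a-bz_i|.
\]
The \textit{travel cost} and the \textit{noise cost} of $L$ are
\begin{align*}
T_\alpha(L)&:=\sup\Big\{\int_0^t|\dot q_j|\,d\tau:\ \rho(q(0))\le1,\ \nu\equiv0\Big\},\\
E_\alpha(L)&:=\sup\big\{\rho(q(t)):\ \rho(q(0))=0,\ |\nu_{ik}|\le1\big\},
\end{align*}
where the suprema also run over schedules, times $t$ and agents $j$. Multiplying $L$ by a positive number changes neither cost.

We use some standard facts about Schur complements. Let $V(q):=q^*Lq$, and let $S$ be a set of at most $n-2$ agents. A nonzero vector in $\ker L$ has at most one zero entry, so the principal submatrix $L_S$ is positive definite. Let $\pi_Sq$ be the unique vector that agrees with $q$ outside $S$ and satisfies $(L\pi_Sq)_S=0$. It minimizes $V$ over the positions of the agents in $S$. Put $V_S(q):=V(\pi_Sq)$. Then
\begin{equation}\label{eq:pyth}
V(q)=V_S(q)+V(q-\pi_Sq),
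\end{equation}
and $V_S\equiv0$ if $|S|=n-2$. If $|S|\le n-3$ and $i\notin S$, then
\begin{gather}
p_{S,i}:=V_S(e_i)=\frac{\det L_{S\cup\{i\}}}{\det L_S}\in(0,L_{ii}],\label{eq:pivot}\\
V_S(q)-V_{S\cup\{i\}}(q)=|(L\pi_Sq)_i|^2/p_{S,i}.\label{eq:drop}
\end{gather}
The \textit{Hadamard ratio} of $L$ is
\[
H:=\max_{|S|\le n-2}H_S,\qquad H_S:=\frac{\prod_{i\in S}L_{ii}}{\det L_S},\qquad H_\emptyset:=1.
\]
By \eqref{eq:pivot}, the maximum is attained with $|S|=n-2$. If $S$ omits exactly the agents $a$ and $b$, and $\Lambda$ is the product of the nonzero eigenvalues of $L$, then
\begin{equation}\label{eq:minor}
\det L_S=\Lambda\,\frac{|z_a-z_b|^2}{\sum_{k<l}|z_k-z_l|^2}.
\end{equation}
Indeed, diagonalize $L$ by a unitary matrix whose last two columns orthonormalize $\one$ and $z$, and use that complementary minors of a unitary matrix have equal modulus.

\section{An Upper Bound for Every Gain}\label{sec:upper}

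In this section, we show that a moderate Hadamard ratio and condition number suffice to control both costs.

\begin{theorem}\label{thm:upper}
Let $L$ be a gain, and define $\kappa:=\lambda_{\max}/\min\{\lambda_{\min},L_{11},\dots,L_{nn}\}$. Then
\[
\max\{T_\alpha(L),E_\alpha(L)\}\le n\sqrt\kappa\,(\ee H)^{s^2/2}.
\]
\end{theorem}

The proof rests on two lemmas. The first links travel to noise by reversing time.

\begin{lemma}\label{lem:dual}
Let $x$ be a noise-free trajectory on $[0,t]$ under a schedule $\tilde P$. Let $q$ solve $\dot q=-P(Lq+\eta)$ under the schedule $P(\tau):=\tilde P(t-\tau)^*$, with $q(0)\in\ker L$. Then
\[
x(0)^*Lq(t)=\int_0^t\dot x(t-\tau)^*\,\eta(\tau)\,d\tau .
\]
\end{lemma}

\begin{proof}
We have $\dot x(t-\tau)^*=-x(t-\tau)^*LP(\tau)$. Hence the derivative of $\tau\mapsto x(t-\tau)^*Lq(\tau)$ is $-\dot x^*Lq+\dot x^*(Lq+\eta)=\dot x^*\eta$. This function vanishes at $\tau=0$.
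\end{proof}

\begin{lemma}\label{lem:lyap}
If $\dot q=-P(Lq+\eta)$ with $q(0)\in\ker L$ and $|\eta_i|\le\sqrt{L_{ii}}$ for all $i$, then $V(q(t))\le n(\ee H)^{s^2}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Define $h(S):=n\big((1+\frac1n)^{|S|}H_S\big)^{s^2}$ and
\[
W(q):=\max_{|S|\le n-2}\big(V_S(q)+h(S)\big).
\]
Since $V\le W$ and $W(q(0))\le n(\ee H)^{s^2}$, it suffices to show that $W(q(t))$ does not increase. It is a maximum of finitely many absolutely continuous functions, so we only need $\dot V_S\le0$ at almost every time at which $S$ attains the maximum. This is trivial if $|S|=n-2$.

Let $|S|\le n-3$ and $g:=L\pi_Sq$. Fix $i\notin S$ and write $p:=p_{S,i}$. Comparing $S$ with $S\cup\{i\}$, and using \eqref{eq:pivot}, \eqref{eq:drop} and Bernoulli's inequality, we get
\begin{align}
|g_i|^2&\ge p\,h(S)\Big[\big((1+\tfrac1n)L_{ii}/p\big)^{s^2}-1\Big]\nonumber\\
&\ge s^2h(S)\big((1+\tfrac1n)L_{ii}-p\big).\label{eq:large}
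\end{align}
Comparing $S$ with $\emptyset$ and using \eqref{eq:pyth}, we get $V(q-\pi_Sq)\le h(S)-n$. The vector $q-\pi_Sq$ is supported on $S$, so
\[
(Lq)_i-g_i=(e_i-\pi_Se_i)^*L\,(q-\pi_Sq),
\]
and $V(e_i-\pi_Se_i)=L_{ii}-p$. Put $r_i:=(Lq)_i+\eta_i-g_i$. Two applications of the Cauchy--Schwarz inequality, followed by \eqref{eq:large}, give
\begin{align*}
|r_i|&\le\sqrt{(L_{ii}-p)(h(S)-n)}+\sqrt{(L_{ii}/n)\,n}\\
&\le\sqrt{\big((1+\tfrac1n)L_{ii}-p\big)\,h(S)}\ \le\ |g_i|\cos\alpha .
\end{align*}
Since $g$ vanishes on $S$, it follows that
\begin{align*}
\dot V_S=2\re(g^*\dot q)&=-2\sum_{i\notin S}c_i\re\big(\ee^{\ii\theta_i}\,\bar g_i(g_i+r_i)\big)\\
&\le-2\sum_{i\notin S}c_i|g_i|\big(|g_i|\cos\alpha-|r_i|\big)\le0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B:=(\ee H)^{s^2}$. If $|\nu_{ik}|\le1$, then
\begin{equation}\label{eq:eta}
|\eta_i|^2\le n\,(L^2)_{ii}\le n\lambda_{\max}L_{ii}.
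\end{equation}
By Lemma~\ref{lem:lyap} and linearity, a trajectory starting in $\ker L$ satisfies $V\le n^2\lambda_{\max}B$. As $\rho^2\le V/\lambda_{\min}$, the bound on $E_\alpha$ follows.

Now let $x$ be a noise-free trajectory with $\rho(x(0))\le1$, so that $V(x(0))\le n\lambda_{\max}$. In Lemma~\ref{lem:dual}, let $\eta_j(\tau)$ have modulus $\sqrt{L_{jj}}$ and the argument of $\dot x_j(t-\tau)$, and let the other entries of $\eta$ vanish. Then
\[
\sqrt{L_{jj}}\int_0^t|\dot x_j|\,d\tau\le\sqrt{V(x(0))V(q(t))}\le n\sqrt{\lambda_{\max}B},
\]
which bounds $T_\alpha$.
\end{proof}

\section{Lower Bounds for Every Gain}\label{sec:lower}

Our first limitation holds whatever the formation and the sensing graph.

\begin{theorem}\label{thm:all}
For every desired formation and every gain,
\[
\min\{T_\alpha,E_\alpha\}\ge\frac s6\prod_{m=4}^n\Big(1+\frac{s-1}m\Big)\ge\frac s6\Big(\frac{n+s}{3+s}\Big)^{s-1}.
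\]
\end{theorem}

The second is exponential, and it is present already for $\alpha=0$.

\begin{theorem}\label{thm:convoy}
Suppose that the desired formation lies in a strip of width $R>0$ and has extent $D$ along the strip. For every gain in which neighbors satisfy $|z_i-z_k|\le R$,
\[
\min\{T_\alpha,E_\alpha\}\ge\frac{(2s)^{D/(4R)}}{6n}.
\]
\end{theorem}

We prepare the proofs by studying the largest distance that one agent can be made to travel.

\subsection{The Travel Seminorm}

Fix an agent $j$. For a set $U$ of agents, let $\Phi_U(x)$ be the supremum of $\int_0^t|\dot q_j|\,d\tau$ over all $t$ and all noise-free trajectories with $q(0)=x$ and $c_i\equiv0$ for $i\notin U$. It is finite by Theorem~\ref{thm:upper}. Being a supremum of seminorms, it is a seminorm on $\bc^n$, and hence Lipschitz. It vanishes when $(Lx)_U=0$, so it depends on $x$ only through $(Lx)_U$. Concatenating schedules shows that along any such trajectory
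\begin{equation}\label{eq:dp}
\Phi_U(q(0))\ge\int_0^t|\dot q_j|\,d\tau+\Phi_U(q(t)).
\end{equation}

\begin{lemma}\label{lem:convert}
For all $U$ and $k$, we have $T_\alpha\ge\Phi_U(e_k)$. If $j$ maximizes $\sigma_j:=\sum_{l\ne j}|L_{jl}|$, then also $E_\alpha\ge\Phi_U(e_k)/2$.
\end{lemma}

\begin{proof}
The first claim holds because $\rho(e_k)\le1$. For the second, take a noise-free trajectory $x$ on $[0,t]$ with $x(0)=e_k$. With $|\nu_{jl}|\le1$, we can give $\eta_j(\tau)$ the modulus $\sigma_j$ and the argument of $\dot x_j(t-\tau)$. Let all other agents sense exactly. Lemma~\ref{lem:dual} then yields
\[
\sigma_j\int_0^t|\dot x_j|\,d\tau=(Lq(t))_k\le2\sigma_k\,\rho(q(t))\le2\sigma_j\,\rho(q(t)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dp}
Let $S\subseteq U$ with $|S|\le n-2$, and let $P$ be a constant schedule with $c_i=0$ for $i\notin U\setminus S$.
\begin{enumerate}[label=(\roman*)]
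\item $\Phi_U(x)\ge\Phi_S(x)+\Phi_U(\pi_Sx)$ for every $x$.
\item $\Phi_U$ does not increase along solutions of $\dot x=-\pi_SPLx$ with $x(0)=\pi_Sx(0)$.
\item If $\xi=\pi_Sv$ and $PL\xi=\gamma\ee^{\ii\alpha}v$ for some $\gamma>0$, then $\Phi_U(\xi)\ge s\big(|v_j|+\Phi_S(v)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow, for a finite time, any schedule that moves only $S$. Then let the agents of $S$ apply their unperturbed controls while the others wait. Since $L_S$ is positive definite, the state converges to $\pi_Sx$. Now \eqref{eq:dp} and continuity give (i).

Let $x=\pi_Sx$ and $d:=-PLx$. Applying $P$ for a time $\delta$ leads to $x+\delta d+O(\delta^2)$. Since $\Phi_S(x)=0$, \eqref{eq:dp} and (i) give
\[
\Phi_U(x)\ge\delta\big(|d_j|+\Phi_S(d)\big)+\Phi_U(x+\delta\pi_Sd)-O(\delta^2),
\]
uniformly for bounded $x$. This implies (ii). In case (iii), we take $x=\xi$ and have $d=-\gamma\ee^{\ii\alpha}v$, so
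\begin{align*}
\Phi_U(\xi+\delta\pi_Sd)&=|1-\delta\gamma\ee^{\ii\alpha}|\,\Phi_U(\xi)\\
&=(1-\delta\gamma/s)\,\Phi_U(\xi)+O(\delta^2).
\end{align*}
Substitute, divide by $\delta\gamma$, and let $\delta\to0$.
\end{proof}

\subsection{Eliminating Agents}

Number the agents in any order, and let $S_l:=\{1,\dots,l\}$. For $l\le n-2$ and $k>l$, define $w_{lk}:=(\pi_{S_l}e_k)_l$. Because $\pi_{S_l}$ fixes $\one$ and $z$, these weights are complex barycentric coordinates:
\begin{equation}\label{eq:bary}
\sum_{k>l}w_{lk}=1,\qquad\sum_{k>l}w_{lk}z_k=z_l.
\end{equation}
Consider the following bookkeeping process. Agent $j$ starts with unit mass, and the others with none. In step $l$, agent $l$ is \textit{eliminated}: its current mass $\mu_l$ is removed, and each agent $k>l$ receives the mass $s|w_{lk}|\mu_l$. Thus
\begin{equation}\label{eq:mass}
\mu_m=(e_m)_j+s\sum_{l<m}|w_{lm}|\,\mu_l.
\end{equation}
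The first $l$ steps do not depend on how the remaining agents are numbered, so the order may be chosen as the process runs.

\begin{lemma}\label{lem:mass}
For $1\le m\le n-2$, we have $\Phi_{S_m}(e_m)\ge s\mu_m$.
\end{lemma}

\begin{proof}
Put $y_l(x):=x_l-(\pi_{S_l}x)_l=x_l-\sum_{k>l}w_{lk}x_k$. As $y_m(e_m)=1$, it suffices to prove
\begin{equation}\label{eq:ind}
\Phi_{S_m}(x)\ge s\sum_{l\le m}\mu_l\,|y_l(x)|\quad\text{for all }x.
\end{equation}
This is trivial for $m=0$. For the inductive step, let $S:=S_{m-1}$, $U:=S_m$ and $\xi:=\pi_Se_m$. We have $\pi_Sx=\pi_Ux+y_m(x)\xi$, since both sides are fixed by $\pi_S$ and agree outside $S$. Lemma~\ref{lem:dp}(i) therefore gives
\[
\Phi_U(x)\ge\Phi_S(x)+|y_m(x)|\,\Phi_U(\xi).
\]
Let $P$ have the single nonzero entry $P_{mm}=\ee^{\ii\alpha}$. Then $PL\xi=p_{S,m}\ee^{\ii\alpha}e_m$. By Lemma~\ref{lem:dp}(iii), the inductive hypothesis and \eqref{eq:mass},
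\[
\Phi_U(\xi)\ge s\big((e_m)_j+\Phi_S(e_m)\big)\ge s\mu_m.
\]
Applying the inductive hypothesis to $\Phi_S(x)$ proves \eqref{eq:ind}.
\end{proof}

In the next two proofs, $j$ maximizes $\sigma_j$. Lemmas~\ref{lem:convert} and \ref{lem:mass} then give
\begin{equation}\label{eq:key}
\min\{T_\alpha,E_\alpha\}\ge s\mu_m/2\qquad(m\le n-2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Always eliminate an agent of largest mass. By \eqref{eq:bary}, $\sum_k|w_{lk}|\ge1$. A step taken when $m$ agents remain therefore multiplies the total mass by at least $1+(s-1)/m$. When three agents remain, one of them holds at least a third of the total, and \eqref{eq:key} gives the first inequality. The second follows from $\ln(1+\frac{s-1}m)\ge\frac{s-1}{m+s-1}$ and comparison with an integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convoy}]
Rotating and translating $z$ does not change $\ker L$. We may thus assume that the strip is horizontal, $\re z_j=0$, and $X:=\max_k\re z_k\ge D/2$. If $X\le R$, the claimed bound is at most $s/6$, and Theorem~\ref{thm:all} applies. Otherwise, let $K\ge0$ be the largest integer with $(2K+1)R<X$. Then $K\ge D/(4R)-3/2$.

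Every agent $i$ has at least two neighbors, because $\sum_{k\ne i}L_{ik}(z_k-z_i)=0$ and $\sum_{k\ne i}L_{ik}=-L_{ii}\ne0$. Applied to a rightmost agent, this shows that at least three agents have real part greater than $2KR$.

Eliminate the agents from left to right. For $a=0,\dots,K$, let $M_a$ be the total mass once all agents with $\re z_k\le2aR$ have been eliminated. These include $j$, so $M_0\ge s$. If an agent $k>l$ has no neighbor in $S_l$, then $\pi_{S_l}e_k=e_k$ and $w_{lk}=0$. Hence the mass $M_a$ is carried by agents in the square
\[
Q_a:=\{\zeta\text{ in the strip}:\ 2aR<\re\zeta\le(2a+1)R\}.
\]

We claim that $M_{a+1}\ge2sM_a$ for $a<K$. Let $\zeta$ be the center of $Q_{a+1}$, and let $J$ be the sum over the remaining agents $k$ of their current mass times $|z_k-\zeta|$. By \eqref{eq:bary},
\[
\sum_{k>l}|w_{lk}|\,|z_k-\zeta|\ge|z_l-\zeta|,
\]
so eliminating $l$ increases $J$ by at least $(s-1)\mu_l|z_l-\zeta|$. Between stages $a$ and $a+1$, every agent in $Q_a$ is eliminated, with at least the mass it had at stage $a$. Therefore $J$ is multiplied by at least $s$. At stage $a$ we have $J\ge\frac32RM_a$, and at stage $a+1$ we have $J\le RM_{a+1}/\sqrt2$. Since $\frac32\sqrt2>2$, the claim follows.

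At stage $K$, at least three agents remain, and one of them has mass at least $s(2s)^K/n$. Eliminate it next. By \eqref{eq:key}, both costs are at least $s^2(2s)^K/(2n)\ge(2s)^{D/(4R)}/(6n)$.
\end{proof}

\begin{example}\label{ex:line}
Let $z_i=i$, let neighbors be at most two places apart, and let $\alpha=0$. For every gain, \eqref{eq:bary} forces $w_{l,l+1}=2$ and $w_{l,l+2}=-1$. With $j=1$, the masses obey $\mu_m=2\mu_{m-1}+\mu_{m-2}$, so they are $1,2,5,12,29,\dots$, and $T_0=\Omega((1+\sqrt2)^n)$. For $n=20$ we find $\mu_{18}=2{,}744{,}210$. If agent 18 is displaced by one millimeter, pauses alone can make agent 1 move back and forth for more than $2.7$ kilometers.

This growth rate is nearly exact. Take
\begin{equation}\label{eq:second}
V^{(2)}(q):=\sum_{l=1}^{n-2}|q_l-2q_{l+1}+q_{l+2}|^2 .
\end{equation}
For this gain, $1\le L_{ii}\le6$ and $\det L_{S_{n-2}}=1$, so $H\le6^n$ by \eqref{eq:minor}. Also $\lambda_{\max}\le16$. Up to an element of $\ker L$, $q$ is recovered from its second differences by two cumulative sums, each of operator norm at most $n$, so $\lambda_{\min}\ge n^{-4}$. Theorem~\ref{thm:upper} gives $T_0=O(n^3\,6^{n/2})$. The optimal base thus lies between $2.414$ and $2.450$.
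\end{example}

\begin{remark}\label{rem:scope}
The proofs of Theorems~\ref{thm:all} and \ref{thm:convoy} need sensor errors at one agent only. By continuity on finite time intervals, the bounds also hold if $c_i>0$ is required. They are worst-case statements about the class \eqref{eq:model}, and we do not claim that the collision avoidance rule of \cite{Fathian} generates the worst schedules. The absence of a uniform lower bound on $c_i$ matters. If $c_i\ge c_0>0$, then $\dot V\le-(c_0\lambda_{\min}/s)V+s\|\eta\|^2$, and \eqref{eq:eta} bounds the noise cost by $sn\kappa/\sqrt{c_0}$.
\end{remark}

\section{Gain Design under Limited Sensing Range}\label{sec:range}

We now show that the exponent in Theorem~\ref{thm:convoy} has the correct order.

\begin{theorem}\label{thm:range}
Let $z_i=i$, and let $r$ be an integer with $4\le r<n$. Every gain whose neighbors are at most $r$ places apart has both costs at least $(2s)^{(n-1)/(4r)}/(6n)$. Some such gain has both costs at most
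\[
6n^3\big(n^2\,\ee^{7n/r}\big)^{s^2}.
\]
For fixed $\alpha$, costs polynomial in $n$ are therefore attainable if and only if $r=\Omega(n/\log n)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:convoy}. For the upper bound, let $m:=\lfloor(r+2)/3\rfloor\ge\max\{2,r/3\}$ and $b:=\lfloor n/m\rfloor\ge2$. Split the agents into consecutive cells $C_1,\dots,C_b$ of size $m$, adding the remainder to $C_b$. Put $I_a:=C_a\cup C_{a+1}$, and define $L$ by
\[
V(q):=\min_f\Psi(q,f),\qquad\Psi(q,f):=\sum_{a=1}^{b-1}\sum_{i\in I_a}|q_i-f_a(i)|^2,
\]
where $f_1,\dots,f_{b-1}$ range over complex affine functions. Neighbors are at most $3m-2\le r$ places apart.

Each agent lies in $d_i\le2$ of the sets $I_a$, so $L_{ii}\le d_i$ and $\lambda_{\max}\le2$. Any three consecutive agents lie in a common $I_a$, and the second difference operator has norm at most $4$. Hence $V\ge V^{(2)}/16$, with $V^{(2)}$ as in \eqref{eq:second}. It follows that $L$ is a gain with $\kappa\le32n^4$.

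To bound $H$, set $q_1=q_2=0$ and $S:=\{3,\dots,n\}$. We compute in two ways the determinant of $\Psi$, as a Hermitian form in $q_S$ and the coefficients of the $f_a$. The Gram determinant of the functions $1$ and $i$ on $t$ consecutive integers is $\Gamma(t):=t^2(t^2-1)/12$. Eliminating $f$ gives
\[
\det\Psi=\Gamma(2m)^{b-2}\,\Gamma(|I_{b-1}|)\,\det L_S.
\]
Eliminating $q_S$ instead contributes the factor $\prod_id_i$ and leaves the form
\[
|f_1(1)|^2+|f_1(2)|^2+\frac12\sum_{a=2}^{b-1}\sum_{i\in C_a}|f_a(i)-f_{a-1}(i)|^2.
\]
The change of variables to $f_1,f_2-f_1,f_3-f_2,\dots$ has determinant one and makes this form block diagonal. Its determinant is thus $(\Gamma(m)/4)^{b-2}$. By \eqref{eq:minor}, $\det L_S$ is the smallest principal minor of order $n-2$. Since $\Gamma(2m)\le20\,\Gamma(m)$, we conclude that
\[
H\le\frac{\prod_id_i}{\det L_S}\le\frac{n^4}{12}\,80^{\,b-2}\le\frac{n^4}{12}\,\ee^{14n/r}.
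\]
Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\section{The Complete Sensing Graph}\label{sec:complete}

The SDP of \cite{Fathian} maximizes $\lambda_{\min}$ for a fixed trace. On the complete graph, the optimum has equal nonzero eigenvalues. Up to scale it is $L^\circ:=I-\Pi$, where $\Pi$ is the orthogonal projection onto $\mathrm{span}\{\one,z\}$. Let the \textit{aspect ratio} $\Delta$ be the largest distance in the desired formation divided by the smallest.

\begin{theorem}\label{thm:complete}
For every desired formation, both costs of $L^\circ$ are at most $(2n\Delta)^{s^2+2}$. If the formation is centrally symmetric, $s\ge8$ and $n\ge18s^2$, then both costs are at least
\[
\Big(\frac n{18s^2}\Big)^{s^2/100}.
\]
If moreover $\Delta\le n$ and $n\ge(18s^2)^2$, then both lie between $n^{s^2/200}$ and $n^{3s^2}$.
\end{theorem}

The geometric hypotheses hold for square grids and for regular polygons with an even number of vertices. The lower bound exceeds that of Theorem~\ref{thm:all} for large $s$ and $n$ because of a resonance. A large group of agents spirals toward its target and passes a fixed fraction of its energy to a group that is smaller by a factor of order $s^2$.

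\begin{proof}
By \eqref{eq:minor}, all principal minors of $L^\circ$ of order $n-2$ are at least $2/(n\Delta)^2$. Since $L^\circ_{ii}\le1$, we get $H\le(n\Delta)^2/2$. Hadamard's inequality also gives $L^\circ_{ii}\ge2/(n\Delta)^2$, so $\kappa\le(n\Delta)^2$. The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, put the center of symmetry at the origin, and choose $j$ to maximize $\sigma_j$. There are $N\ge(n-3)/2\ge n/3$ antipodal pairs of agents that do not contain $j$. Let $F_m$ be the union of the first $m$ of them, with complement $F_m^c$. If $x$ is constant on every antipodal pair, then $z^*x=0$, and
\begin{equation}\label{eq:mean}
(L^\circ x)_i=x_i-\frac1n\sum_kx_k.
\end{equation}
For $1\le m\le N$, define
\[
\varphi(m):=\Phi_{F_m^c}(\one_{F_m})=\Phi_{F_m^c}(\one_{F_m^c}).
\]
Starting from $\one_{F_m^c}$ and holding $F_m$ still, the unperturbed controls bring agent $j$ from $1$ to $0$ in the limit. Hence $\varphi(m)\ge1$. We claim that
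\begin{equation}\label{eq:double}
\varphi(m)\ge2\varphi(m+\ell)\quad\text{if }3m\le N\text{ and }\ell=\lceil64m/s^2\rceil.
\end{equation}
Note that $\ell\le m$. Put $U:=F_m^c$, $S:=F_{m+\ell}^c$, $G:=U\setminus S$, $\varepsilon:=\ell/(m+\ell)$ and $\omega:=\sqrt{\varepsilon/2}$. Then $\omega\ge4/s$.

First let the group $G$ move. By \eqref{eq:mean}, $(L^\circ\one_G)_S=\varepsilon\,(L^\circ\one_{F_{m+\ell}})_S$, so $\Phi_S(\one_G)=\varepsilon\varphi(m+\ell)$. The vector $\xi:=\pi_S\one_G$ equals $\one_G+\varepsilon\one_S$, and $L^\circ\xi$ equals $1-\varepsilon$ on $G$. Lemma~\ref{lem:dp}(iii), with $P=\ee^{\ii\alpha}$ on $G$, gives
\begin{equation}\label{eq:xi}
\Phi_U(\xi)\ge s\varepsilon\,\varphi(m+\ell).
\end{equation}

Next we use the group $B:=F_{2m+\ell}\setminus F_{m+\ell}$ to displace $G$. Let $S':=F_{2m+\ell}^c$ and
\[
x(a,b):=a\one_B+b\one_G+\frac{ma+\ell b}{2m+\ell}\,\one_{S'}.
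\]
These vectors are fixed by $\pi_{S'}$, and $\pi_{S'}\one_U=x(1,1)$. Let $P$ equal $\ee^{\ii\alpha}$ on $B$, $\frac{m+\ell}{2m}\ee^{\ii\alpha}$ on $G$, and zero elsewhere. By \eqref{eq:mean}, the flow $\dot x=-\pi_{S'}PL^\circ x$ becomes, after a rescaling of time,
\[
\dot a=-\ee^{\ii\alpha}(a-\varepsilon b),\qquad\dot b=-\ee^{\ii\alpha}(b-a/2).
\]
With $a(0)=b(0)=1$ and $\tau:=\ee^{\ii\alpha}t$, its solution satisfies
\[
b=\ee^{-\tau}\Big(\cosh\omega\tau+\frac{\sinh\omega\tau}{2\omega}\Big).
\]
Stop when $\omega\tau=u+\ii\pi/2$, where $u:=\frac\pi2\cot\alpha$. Since $u/\omega\le\pi s/(8\sqrt{s^2-1})<\ln2$, at this time
\[
|b|=\ee^{-u/\omega}\Big(\sinh u+\frac{\cosh u}{2\omega}\Big)\ge\frac1{4\omega}.
\]
We have $\pi_Sx(a,b)=b\xi$. Parts (i) and (ii) of Lemma~\ref{lem:dp}, together with \eqref{eq:xi}, now give
\begin{align*}
\varphi(m)&\ge\Phi_U(x(1,1))\ge\Phi_U(x(a,b))\ge|b|\,\Phi_U(\xi)\\
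&\ge\frac{s\omega}2\,\varphi(m+\ell)\ge2\varphi(m+\ell).
\end{align*}
This proves \eqref{eq:double}.

Iterate \eqref{eq:double} from $m=1$ until $m>N/3$, noting that $N/3\ge2s^2$. Each step at most doubles $m$, so $m$ enters $[s^2,2s^2)$ after at least two steps. From then on, each step multiplies $m$ by at most $1+65/s^2$. There are therefore at least $\frac{s^2}{65}\ln\frac{N}{6s^2}$ further steps. As $(\ln2)/65>1/100$,
\[
\varphi(1)\ge4\Big(\frac n{18s^2}\Big)^{s^2/100}.
\]
One of the two agents $k\in F_1$ has $\Phi_{F_1^c}(e_k)\ge\varphi(1)/2$, and Lemma~\ref{lem:convert} gives the lower bound. The last assertion follows by substitution.
\end{proof}

\begin{remark}
For these formations with $\Delta\le n$, both $H$ and $\kappa$ are polynomial in $n$. The exponent $s^2/2$ in Theorem~\ref{thm:upper} therefore cannot be replaced by any function that is $o(s^2)$ as $s\to\infty$.
\end{remark}

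\section{Concluding Remarks and Future Work}

We bounded the travel and the noise amplification that time-varying scalings and rotations can cause in BCB control of single-integrator agents with symmetric gains. For an elongated formation with local sensing, no such gain avoids a cost that is exponential in the elongation. On a line, the remedy is a sensing range of order $n/\log n$, and no smaller order suffices. With complete sensing and polynomial aspect ratio the cost is polynomial, but for every gain its degree diverges as the rotation limit approaches $90^\circ$.

One gap remains. For formations of polynomial aspect ratio, the best degree over all gains lies between $\sec\alpha-1$ and $O(\sec^2\alpha)$, and we proved the quadratic order only for the SDP gain on centrally symmetric formations. Our lower bounds also leave open what can be gained from nonsymmetric gains, nonlinear laws, or memory.

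\end{document}
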